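# Credible intervals in the current duration design: a critical power for the logistic gamma pseudo-posterior

Claude

*Autonomous unpublished manuscript*

**Abstract** Gasbarra et al. (2015) estimated the time-to-pregnancy (TTP) distribution from current durations under a logistic gamma process prior. They noted that raising the likelihood to a power $\alpha$ is unnecessary for consistency. We ask what this power does to the pointwise credible intervals. We assume that the durations are restricted to a fixed interval on which the true hazard $\lambda$ is positive and Lipschitz, that the hyperparameters are fixed, and that $n\alpha\to\infty$. There is a transition at $\alpha$ of order $(\log n)^{-2}$. At $\alpha=\kappa/(\log n)^2$, the rescaled pseudo-posterior of the density at an interior point converges to the midpoint distribution of a directed polymer on the circle, whose law depends only on $\kappa$. For each nominal level, a universal value of $\kappa$ therefore gives asymptotically exact coverage. For powers of smaller order the coverage tends to one, and for powers of larger order its average tends to zero. The TTP survival function has an additional bias coming from the origin: if $\lambda(t)<\lambda(0)S_0(t)$, no power gives positive limiting coverage. We remove this bias by moving a small mass to the origin in each posterior draw, after which the same $\kappa$ gives exact limiting coverage.

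## 1 Introduction

In a current duration survey, couples who are trying to conceive report how long they have been trying. If $S$ is the survival function of the length of an attempt, the answers have a non-increasing density $f$ proportional to $S$, so that $S(t)=f(t)/f(0)$ (Keiding et al., 2012). Gasbarra et al. (2015) put a gamma process prior on $-\log S$, studied consistency, and summarized a French survey by pointwise credible intervals. In their Section 6.3 they also considered the pseudo-posterior of Walker and Hjort (2001), in which the likelihood is raised to a power, but found no need for it. We ask whether the power can turn those credible intervals into confidence intervals.

For the related Dirichlet mixtures of uniform densities, Salomond (2014) and Jongbloed et al. (2021) proved pointwise contraction at rate $n^{-2/9}$ up to logarithms, and Martin (2019) found undercoverage in simulations. Limiting coverage is known for the projection-posterior of Chakraborty and Ghosal (2022), which monotonizes draws from an unconstrained histogram posterior. Groeneboom and Jongbloed (2015) gave likelihood ratio intervals for a monotone density, and bootstrap intervals based on smoothing. For regular functionals, a power $\alpha$ keeps the Gaussian limit and multiplies its variance by $1/\alpha$ (L'Huillier et al., 2023). Syring and Martin (2019) proposed to calibrate the power by resampling.

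The purpose of this paper is to determine the effect of the power under the logistic gamma prior, for a positive Lipschitz hazard on a bounded interval. The limit is not Gaussian, and the power changes its shape. We obtain intervals for $S(t)$ with exact limiting coverage which need neither a bandwidth nor an estimate of the hazard. To our knowledge, neither the transition nor the polymer limit has been found before. The proofs are in the Appendix.

## 2 The pseudo-posterior: the main concepts

The following assumptions hold throughout.

* The true survival function is $S_0(t)=\exp(-\int_0^t\lambda)$, where $\lambda$ is Lipschitz and strictly positive on $[0,T]$.
* The observations $Y_1,\dots,Y_n$ are independent with density $f_0=S_0/\int_0^TS_0$ on $[0,T]$. This is what results from discarding current durations longer than $T$.
* Under the prior $\Pi$, $Z$ is a gamma process on $[0,T]$ with Lévy density $az^{-1}e^{-bz}$, where $a,b>0$ are fixed. We put $S=e^{-Z}$ and $f=S/\int_0^TS$.
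* The power $\alpha=\alpha_n\in(0,1]$ is deterministic, and $m=n\alpha\to\infty$.

The pseudo-posterior is
$$\Pi_n(dZ)\propto\prod_{i=1}^nf(Y_i)^\alpha\,\Pi(dZ).$$
An event holds *with high probability* if its expected $\Pi_n$-probability tends to one. Put $L=\log m$, $h=(L/m)^{1/3}$, and
$$p(t)=\Big(\frac{4L}{mf_0(t)\lambda(t)^2}\Big)^{1/3},\qquad \delta(t)=\lambda(t)p(t),\qquad \Delta(t)=\frac{\log f_0(t)-\log f(t)}{\delta(t)}. \tag{1}$$

Locally, a draw of $Z$ will turn out to be a nearly regular staircase, with steps of length $p(t)$ and height $\delta(t)$. Its error $\Delta$ is then a sawtooth, and the uncertainty about $f(t)$ is uncertainty about the phase of the sawtooth.

Each step perturbs the phase with variance about $1/L$, so the phase is forgotten after order $L$ steps. The sampling noise favours some phases over others, and contributes variance of order $\alpha L$ per step to the tempered log-likelihood. The two effects balance when $\alpha L^2$ is of order one. This heuristic is familiar from the pinning of charge density waves (Fukuyama and Lee, 1978), and the scaling resembles the intermediate disorder regime of Alberts et al. (2014).

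## 3 A directed polymer on the circle

For $x\in\mathbb T=\mathbb R/\mathbb Z$, let $\chi(x)$ be its representative in $[-\frac12,\frac12)$, and write $|x|=|\chi(x)|$. Let $\xi$ be Gaussian white noise on $\mathbb R\times\mathbb T$. For a continuous path $X$ in $\mathbb T$, put
$$\mathcal H_I(X)=\int_I\int_{\mathbb T}\chi(X_u-z)\,\xi(du,dz).$$
This Gaussian process has covariance
$$\int_IR(X_u-X'_u)\,du,\qquad R(x)=\tfrac1{12}-\tfrac12|x|(1-|x|).$$

For $\kappa\ge0$, reweight stationary standard Brownian motion on $\mathbb T$ by $\exp\{2\sqrt\kappa\,\mathcal H_{[-K,K]}(X)\}$ and normalize. Let $Q_\kappa$ be the limit, as $K\to\infty$, of the resulting law of $\chi(X_0)$. It is a random probability measure, being a function of $\xi$. Write $U_\kappa(x)=Q_\kappa([-\frac12,x])$.

**Proposition 1** *Let $|x|<\frac12$.*

1. *The limit $Q_\kappa$ exists, has a positive continuous density, and is continuous in probability in $\kappa$, in total variation. Both $Q_0$ and $EQ_\kappa$ are uniform on $[-\frac12,\frac12]$.*
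2. *For $\kappa>0$, the distribution of $U_\kappa(x)$ has no atoms and has support $[0,1]$.*
3. *As $\kappa\to\infty$, $U_\kappa(x)(1-U_\kappa(x))\to0$ in probability.*

## 4 Limits of the pseudo-posterior

Let $J$ be the size of the first jump of $Z$ which exceeds $1/m$, with $J=0$ if there is none.

**Theorem 1** *Fix $t\in(0,T)$ and $\epsilon>0$. For every sequence of powers as in Section 2, with high probability,*
$$|\Delta(t)|\le\tfrac12+\epsilon,\qquad |\Delta(0)-\tfrac12|\le\epsilon,\qquad |J/\delta(0)-1|\le\epsilon .$$

The phase at the origin is thus fixed, because the staircase begins with half a step. The next theorem describes the phase in the interior.

**Theorem 2** *Fix $t\in(0,T)$, and suppose that $\alpha_n(\log n)^2\to\kappa$.*

1. *If $0\le\kappa<\infty$, the pseudo-posterior law of $\Delta(t)$ converges in distribution to $Q_\kappa$, as a random probability measure with the weak topology.*
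2. *If $\kappa=\infty$, the pseudo-posterior variance of $e^{2\pi\mathrm i\Delta(t)}$ tends to zero in probability. That is, $\Delta(t)$ is asymptotically degenerate modulo one.*

## 5 Coverage of the credible intervals

We consider equal-tailed intervals of credibility $\gamma\in(0,1)$. For $0\le r<1$ define
$$c_\gamma(\kappa,r)=P\{|U_\kappa(r/2)-\tfrac12|\le\gamma/2\}.$$

### 5.1 The bias from the origin

Since $S(t)=f(t)/f(0)$,
$$\frac{\log S_0(t)-\log S(t)}{\delta(t)}=\Delta(t)-r(t)\Delta(0),\qquad r(t)=\frac{\delta(0)}{\delta(t)}=\Big(\frac{\lambda(0)S_0(t)}{\lambda(t)}\Big)^{1/3}. \tag{2}$$

**Corollary 1** *Fix $t\in(0,T)$.*

1. *For every sequence of powers, the coverage of the interval for the restricted mean $\int_0^TS$ tends to zero. If $r(t)>1$, so does the coverage of the interval for $S(t)$.*
2. *If $r(t)<1$ and $\alpha_n(\log n)^2\to\kappa\in(0,\infty)$, the coverage for $S(t)$ tends to $c_\gamma(\kappa,r(t))\in(0,1)$.*

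**Remark 1** Suppose that each couple has a constant rate, drawn from a bounded distribution. The derivative of $\log r^3$ at zero is then the variance of the rates minus their squared mean, divided by their mean. Hence $r(t)>1$ for small $t$ whenever the coefficient of variation of the rates exceeds one.

### 5.2 Moving mass to the origin

Section 3 of Gasbarra et al. (2015) shows that an atom at zero in the waiting time distribution leaves $f$ unchanged. We use this freedom and replace each draw $S$ by
$$\widetilde S(t)=e^{-J/2}S(t),\qquad t>0 .$$
By Theorem 1, this cancels the last term of (2).

**Corollary 2** *Consider the interval for $f(t)$ as an interval for $f_0(t)$, or the interval for $\widetilde S(t)$ as an interval for $S_0(t)$. Suppose that $\alpha_n(\log n)^2\to\kappa$.*

1. *If $\kappa=0$, the coverage tends to one at every $t\in(0,T)$.*
2. *If $0<\kappa<\infty$, it tends to $c_\gamma(\kappa,0)$ at every $t\in(0,T)$. There is a constant $\kappa_\gamma\in(0,\infty)$, depending only on $\gamma$, such that $c_\gamma(\kappa_\gamma,0)=\gamma$.*
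3. *If $\kappa=\infty$, the integral of the coverage over $t\in(0,T)$ tends to zero.*

Thus $\alpha_n=\kappa_\gamma/(\log n)^2$ gives exact limiting coverage, whatever the values of $\lambda$, $a$, $b$ and $t$. By passing to subsequences, any powers which give limiting coverage $\gamma$ at all $t$ must be of this order. Alternatively, one can fix any $\kappa>0$ and adjust the credibility. By Proposition 1, the map $\gamma\mapsto c_\gamma(\kappa,0)$ is an increasing bijection of $(0,1)$.

## 6 Discussion

On the logarithmic scale, the calibrated intervals have length at most $(1+o_P(1))\delta(t)$, which is of order $n^{-1/3}\log n$. This exceeds the cube root rate by a logarithmic factor.

We have not computed $\kappa_\gamma$ or shown that it is unique. The small parameter of the theory is $1/\log n$, so the results give no guarantee for a survey of a thousand couples. They are pointwise in $t$ and $f_0$, and the coverage statement above the transition concerns an average over $t$. We have not treated a hyperprior on $b$, or the prior on the length-biased distribution which Gasbarra et al. (2015) use for data augmentation.

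## 7 Appendix: Limit theory for the pseudo-posterior

Constants $c,C>0$ may change from line to line, and inequalities are asserted for large $n$. Let $F_n$ be the empirical distribution function, $F_0$ the true one, $N=F_n-F_0$, and $\phi_0=-\log f_0$.

### 7.1 Step functions and their weights

Let $Z''$ be the sum of the jumps not exceeding $m^{-2}$. Deleting them changes $\log f$ uniformly by at most $Z''$, and the tempered likelihood by a factor between $e^{-mZ''}$ and $e^{mZ''}$. Under the prior, $Ee^{mZ''}=1+O(1/m)$. Up to $O(1/m)$ in total variation, these jumps therefore keep their prior law and are independent of the others. In particular $Z''\le1/m=o(h)$ with high probability. We may thus work with the Lévy density
$$\nu(z)=az^{-1}e^{-bz}\mathbf 1(z>m^{-2}),\qquad \|\nu\|_1\le CL .$$

We remove the normalization of $f$ by a latent gamma variable, as in James et al. (2009). Put $\phi=y_0+Z$ and $V=\phi-\phi_0$, and consider the measure $e^{-\mathcal E}dy_0\,\Pi(dZ)$, where
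$$\mathcal E=m\int V\,dF_n+m\int(e^{-V}-1)\,dF_0=m\int(e^{-V}-1+V)\,dF_0+m\int V\,dN. \tag{3}$$
Integration over $y_0\in\mathbb R$ shows that, after normalization, $Z$ has law $\Pi_n$ and $G=\int e^{-\phi}$ is an independent gamma variable with shape and rate $m$. Since $\delta(t)\Delta(t)=V(t)+\log G$ and $\log G=o_P(h)$, it suffices to study $V/\delta$.

Let $\tau(y)$ be the length of $\{\phi\le y\}$, and define $\tau_0$ likewise from $\phi_0$. Fubini's theorem gives a form of the switch relation of Groeneboom (1985):
$$\mathcal E=m\int_{\mathbb R}D(y,\tau(y))\,dy,\qquad D(y,x)=e^{-y}(x-\tau_0(y))-F_n(x)+F_n(\tau_0(y)). \tag{4}$$
For $y=\phi_0(u)$ we have $D(y,x)=D_0(u,x)-N(x)+N(u)$, where
$$D_0(u,x)=\int_u^x(f_0(u)-f_0(v))\,dv=\tfrac12f_0(u)\lambda(u)(x-u)^2(1+O(|x-u|)),$$
and $D_0(u,x)\ge c(x-u)^2$ throughout $[0,T]^2$.

**Cutting at zeros.** A *zero* is a time at which $V=0$. Consider an interval $I$ each of whose ends is either *tied*, meaning that $V=0$ there, or *free*. Free ends are allowed only at $0$ and $T$. Let $\iota$ be the number of tied ends.

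A path on $I$ has jump times $t_1<\dots<t_k$ and levels $y_0<\dots<y_k$. Let $\mathcal E_I$ be (3) with the integrals restricted to $I$. Formula (4) applies to it after extending the path by $\phi_0$ outside $I$. Let $\mathsf M_I$ be the measure with density
$$e^{-\mathcal E_I}\prod_{j=1}^k\nu(y_j-y_{j-1})$$
with respect to Lebesgue measure on the jump times and the $k+1-\iota$ unprescribed levels, summed over $k$.

The pseudo-posterior is the normalization of $\mathsf M_{[0,T]}$ with two free ends. Mark a zero $s$ and change variables from its level $y$ to $s$. The measure then factorizes as
$$\lambda(s)\,ds\ \mathsf M_{[0,s]}\otimes\mathsf M_{[s,T]}, \tag{5}$$
and similarly for two marked zeros.

For non-negative functions on $(0,\infty)$, writing $z$ as the sum of the convolution variables gives
$$z\,(g_1*\dots*g_k)(z)\le\sum_j\sup_x\{xg_j(x)\}\prod_{l\ne j}\|g_l\|_1. \tag{6}$$
Put $k'=k-1$ if $\iota=2$, and $k'=k$ otherwise. The integral of $\prod\nu$ over paths on $I$ with $k$ jumps is at most
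$$C(CL|I|)^{k'}/k'!\,. \tag{7}$$
For $\iota=1$ this is immediate. For $\iota=2$ use (6), since the jumps have a prescribed sum of at least $c|I|$. For $\iota=0$ we impose $|\log G|\le1$, which holds with high probability and confines $y_0$ to an interval of length two.

**Blocks.** The *block* of the $j$th jump is $\{u\in I:y_{j-1}\le\phi_0(u)<y_j\}$, and its *time* is $t_j$. At free ends there are also the *end blocks* $\{\phi_0<y_0\}$ and $\{\phi_0\ge y_k\}$, with times $0$ and $T$. The blocks partition $I$, and some may be empty. For a block $B$ with time $x$, put
$$\mathsf e=m\int_BD_0(u,x)\lambda(u)\,du,\qquad \Theta(B)=\int_B\frac{L}{2p(u)}\,du\asymp\frac{L|B|}h .$$

Let $d$ be the length of $B$, and $w$ the displacement of $x$ from its centre, both in units of $p$ evaluated on $B$. Uniformly for bounded $d$ and $w$,
$$\Theta(B)-\mathsf e=L\{\Phi(d,w)+o(1)\},\qquad \Phi(d,w)=\frac d2-\frac{d^3}6-2dw^2. \tag{8}$$
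In all cases $\Theta(B)\le CLd$ and $\mathsf e\ge cL(d^3+dw^2)$.

The maximum of $\Phi$ is $\frac13$, attained only at $(1,0)$. On $|w|\ge d/2$, which includes the end blocks, its maximum is $\frac16$, attained only at $d=\frac12$, $|w|=\frac14$.

### 7.2 Regular spacing of the jumps

In this subsection $W$ is a deterministic interval of length $O(Lh)$.

**Lemma 1** *On events of probability tending to one, uniformly over intervals $I$ which meet $W$ and have $|I|\ge h$, and over paths on $I$,*
$$\mathcal E_I\ge(1-o(1))\sum\mathsf e-o(\Theta(I))-k\,o(L),$$
*where the sum is over the blocks. If all levels lie in the range of $\phi_0$, then also $\mathcal E_I\le(1+o(1))\sum\mathsf e+o(\Theta(I))$.*

**Proof** Put $\eta=L^{-1/12}$ and
$$\zeta(u)=\sup_x\{|N(x)-N(u)|-\eta(x-u)^2\},\qquad O_\rho=\sup_{|x-u|\le\rho}|N(x)-N(u)| .$$
Conditioning on the number of observations near $u$ and using the Dvoretzky-Kiefer-Wolfowitz inequality gives $EO_\rho^4\le C(\rho/n)^2$ for $\rho\ge1/n$. With $\rho_j=2^jn^{-1/3}$,
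$$E\zeta(u)^2\le EO_{\rho_0}^2+\sum_{j\ge1}\frac{EO_{\rho_j}^4}{\eta^2\rho_{j-1}^4}\le C\eta^{-2}n^{-4/3}.$$
Each $I$ is covered by two dyadic intervals of comparable length, and only $O(L)$ dyadic intervals are needed in all. The largest average of $\zeta$ over these is $O_P(L^{1/2}\eta^{-1}n^{-2/3})=o_P(h^2)$. Hence $m\int_I\lambda\zeta=o(\Theta(I))$. Since $|D-D_0|\le C\eta D_0+\zeta$, this treats the levels $y$ in the range of $\phi_0$.

For the other levels, $\tau(y)$ is $0$, $T$ or a jump time. Fix such a value $x$. Substitute $v=e^{-y}x$ below the range and $v=e^{-y}(T-x)$ above it. The negative part of $D(y,x)$ then integrates to at most
$$\int_{F_0(x)}^\infty(F_n(x)-v)_+\frac{dv}v+\int_0^{1-F_0(x)}(v-1+F_n(x))_+\frac{dv}v\le\mathrm{kl}(F_n(x),F_0(x)).$$
Here $\mathrm{kl}$ is the Bernoulli Kullback-Leibler divergence, which vanishes for $x=0,T$. By Wellner and Koltchinskii (2003), $n\sup_x\mathrm{kl}(F_n(x),F_0(x))=O_P(\log\log n)$. Finally $\alpha\log\log n=o(L)$, as is seen by separating $m\ge\sqrt n$ from $m<\sqrt n$. □

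We work on the events of Lemma 1 for the rest of this subsection.

**Lemma 2** *For each large fixed $A$, if $I$ meets $W$ and $|I|\ge Ah$, then*
$$\|\mathsf M_I\|\ge\exp\{\iota L/6-(1+CA^{-2})\Theta(I)\},$$
*with $C$ independent of $A$.*

**Proof** Partition $I$ into $k\asymp\Theta(I)/L$ blocks of $\Theta$-measure $Ld/2$, and $2-\iota$ end blocks of $\Theta$-measure $Ld/4$, where $d=1+O(1/A)$. Put the jump times at the centres of their blocks. Then let all jump times and interior block boundaries vary by $h/L$. The integral of $\prod\nu$ over these paths is at least
$$(c/h)^k(h/L)^k(ch/L)^{k+1-\iota}=\exp\{-(k+1-\iota)L/3-k\,o(L)\}.$$
By (8) and Lemma 1, each of them satisfies
$$-\mathcal E_I\ge-\Theta(I)+kL/3+(2-\iota)L/6-kL(CA^{-2}+o(1)).$$
Adding the exponents proves the claim. □

**Lemma 3** *There is a constant $A_0$, not depending on $W$, such that with high probability every zero-free interval meeting $W$ is shorter than $A_0h$.*

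**Proof** If a jump time is interior to its block, then $V$ jumps there from negative to positive. Since $V$ decreases only continuously, there is a zero between any two such jumps. On a zero-free interval $I$, all blocks but at most one therefore have $|w|\ge d/2$.

If $d/2$ is replaced by $1.1\,d/2$ in $\Phi$, its two maxima become $1.1^{3/2}/3<\frac25$ and $1.1^{3/2}/6<\frac15$. Blocks with large $d$ or $|w|$ contribute negatively, by the bounds following (8). Lemma 1 thus gives
$$-\mathcal E_I\le-(1.1-o(1))\Theta(I)+(k+3)L/5 .$$
Sum over $k$ using (7). Since $L|I|e^{L/5}=o(\Theta(I))$, the zero-free paths have $\mathsf M_I$-mass at most $\exp\{L-1.09\,\Theta(I)\}$. By Lemma 2, this is at most $m^{-6}\|\mathsf M_I\|$ when $|I|\ge A_0h$ and $A_0$ is large.

By (5), the expected number of maximal zero-free intervals of this length meeting $W$ is at most $m^{-6}$ times the expected number of pairs of points which are zeros or ends of $[0,T]$. Distinct zeros have levels at least $m^{-2}$ apart, so there are at most $Cm^4$ such pairs. □

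Call a path *$\epsilon$-regular* if every jump has $|d-1|+|w|\le\epsilon$ and every end block has $|d-\frac12|\le\epsilon$.

**Lemma 4** *Fix $t\in[0,T)$ and $\epsilon>0$, and let $A$ be large. Let $\sigma$ be the first zero in $[t-2Ah,t-Ah]$, or the free end $0$ if $t=0$. Let $\sigma'$ be the last zero in $[t+Ah,t+2Ah]$. With high probability these exist, and the path on $I=[\sigma,\sigma']$ is $\epsilon$-regular.*

**Proof** Existence follows from Lemma 3. By (5), given $\sigma$ and $\sigma'$, the path on $I$ has law $\mathsf M_I/\|\mathsf M_I\|$. Here $\iota\ge1$ and $\Theta(I)\le CAL$.

For each fixed $k$, (7), (8) and Lemma 1 bound the mass of irregular paths with $k$ jumps by
$$\exp\{-\Theta(I)+kL/3+(2-\iota)L/6-c_\epsilon L-k'L/3+o(L)\}=\exp\{\iota L/6-\Theta(I)-c_\epsilon L+o(L)\},$$
where $c_\epsilon>0$ does not depend on $A$. For large $k$, use $-\mathcal E_I\le(k+1)o(L)$ and (7). They show that the paths with $k>k_0$ have total mass at most $e^{-k_0L/4}$, which is below $e^{-\Theta(I)-L}$ for a suitable fixed $k_0$.

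Lemma 2 gives $\|\mathsf M_I\|\ge\exp\{\iota L/6-\Theta(I)-CL/A\}$. It remains to take $A$ with $C/A<\min(c_\epsilon,1)$. □

**Proof of Theorem 1** On a regular path, $V/\delta$ decreases between jumps. At a jump it goes from $-d/2-w+o(1)$ to $d/2-w+o(1)$. At the origin, $V(0)/\delta(0)=d+o(1)$, where $d$ belongs to the end block. All three claims follow from Lemma 4. □

### 7.3 Properties of the polymer

Put $\beta=2\sqrt\kappa$. Let $\mathbb W^{x,x'}$ be the Brownian bridge measure on $\mathbb T$, with total mass equal to the heat kernel $\wp_s(x'-x)$ for duration $s$. Given probability measures $\omega_\pm$ on $\mathbb T$, the *polymer on $[-K_-,K_+]$ with boundary laws $\omega_\pm$* is the normalization of
$$e^{\beta\mathcal H_{[-K_-,K_+]}(X)}\,\omega_-(dx)\,\omega_+(dx')\,\mathbb W^{x,x'}(dX).$$

The following loss of memory goes back to Sinai (1991). Gu and Komorowski (2021) prove it for smooth and for white spatial covariance. We include a proof because $R$ is neither.

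**Lemma 5** *For $K_\pm\ge1$, the expected total variation distance between $Q_\kappa$ and the law of $\chi(X_0)$ under this polymer is at most $Ce^{-c\min K_\pm}$. The bound is uniform in $\omega_\pm$ and locally uniform in $\kappa$.*

**Proof** The kernels $\mathcal Z_j(x,x')=\int e^{\beta\mathcal H_{[j,j+1]}}d\mathbb W^{x,x'}$ are independent and identically distributed. By Jensen's inequality, their positive and negative moments are bounded.

Couple bridges with nearby endpoints by adding a linear function, and use
$$E(\mathcal H_{[0,1]}(X)-\mathcal H_{[0,1]}(X'))^2\le\sup_u|X_u-X'_u|.$$
It follows that $\log\mathcal Z_j$ is Hölder continuous of order $\frac12$ in every $L^q$. By Kolmogorov's criterion it has a continuous version, and $D_j=4\sup|\log\mathcal Z_j|$ has finite mean.

By Birkhoff (1957), a positive kernel whose image has diameter at most $D$ in Hilbert's projective metric contracts that metric by the factor $\tanh(D/4)$. The nested sets $\{\mathcal Z_0\cdots\mathcal Z_{j-1}\omega\}$, where $\omega$ ranges over non-zero finite measures, thus have expected diameter at most
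$$ED_0\,(E\tanh(D_0/4))^{j-1}.$$
They shrink to the ray of a positive continuous function. The same holds on the negative half-line. The density of $X_0$ is proportional to the product of one function from each side, and Hilbert's metric dominates total variation. □

**Proof of Proposition 1** Part 1 follows from Lemma 5, continuity in $\kappa$ on finite intervals, and rotation invariance.

*Part 2.* Condition on the noise outside $[0,1]\times\mathbb T$. Then $Q_\kappa$ comes from a polymer on $[0,1]$ with fixed boundary laws. Shifting $\xi$ by $\psi\in L^2([0,1]\times\mathbb T)$ multiplies the weight of $X$ by
$$\exp\Big\{\beta\iint\chi(X_u-z)\psi(u,z)\,du\,dz\Big\}.$$
All Fourier coefficients of $\chi$ except the constant one are non-zero. The exponent can therefore be made equal to $\epsilon^{-1}\int_0^\epsilon v(X_u)du$, for any real trigonometric polynomial $v$ with mean zero. As $\epsilon\to0$, the shifted value of $U_\kappa(x)$ tends to
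$$\int_{[-1/2,x]}e^v\,dQ_\kappa\Big/\int e^v\,dQ_\kappa .$$
These values are dense in $(0,1)$, even for $v$ with rational coefficients. Given an open subinterval of $(0,1)$, almost surely one of countably many shifts puts $U_\kappa(x)$ in it. By the Cameron-Martin theorem, the subinterval has positive probability.

Next expand the noise in an orthonormal basis. The variable $U_\kappa(x)$ is real analytic in each Gaussian coordinate when the others are fixed. The event $\{U_\kappa(x)=c\}$ is thus almost surely unchanged by resampling one coordinate. By the Efron-Stein inequality it has probability zero or one, and full support excludes the latter.

*Part 3.* We use the overlap method, as in Comets and Cranston (2013). Let $\mathcal F(\beta)$ be the expected logarithm of the normalizing constant on $[-K,K]$ with uniform boundary laws, divided by $2K$. It is convex and non-negative. Gaussian integration by parts gives
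$$\frac{\beta^2}{2K}\int_{-K}^KE\langle R(0)-R(X_u-X_u')\rangle\,du=\beta\mathcal F'(\beta)\le\mathcal F(2\beta), \tag{9}$$
where the brackets average over two independent polymer paths in the same noise.

To bound $\mathcal F(\beta)$ for $\beta\ge2$, divide time into cells of length $\epsilon=\beta^{-4/3}$. On each cell, let $\bar X$ be the point nearest to the initial value of $X$ in a regular grid of $\lceil\beta\rceil$ points. The maximum of $\beta\mathcal H(\bar X)$ over grid paths has expectation at most $C\beta\sqrt{\epsilon^{-1}\log\beta}$ per unit time.

The variance of $\mathcal H(X)-\mathcal H(\bar X)$ is at most $\int|X-\bar X|\,du$. By Jensen's inequality and Brownian scaling, this remainder contributes at most
$$\beta/2+\epsilon^{-1}\log E\exp\big\{\tfrac12\beta^2\epsilon^{3/2}\sup_{[0,1]}|B|\big\}\le C\beta^{4/3}$$
per unit time, where $B$ is a real Brownian motion. Thus $\mathcal F(\beta)\le C\beta^{5/3}\sqrt{\log\beta}$, uniformly in large $K$.

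We have $R(0)-R(x)\ge|x|/4$. Letting $K\to\infty$ in (9) and using Lemma 5 gives
$$E\iint|y-y'|\,Q_\kappa(dy)Q_\kappa(dy')\le C\beta^{-1/3}\sqrt{\log\beta},$$
with distance measured on the circle. Since $EQ_\kappa$ is uniform, neighbourhoods of $x$ and $\frac12$ have small expected mass. Hence two independent draws from $Q_\kappa$ lie on the same side of $x$ with probability tending to one. □

### 7.4 A renewal representation

Fix $t\in(0,T)$, and write $p=p(t)$, $\delta=\delta(t)$ and $\kappa_n=\alpha L^2$. If $\alpha(\log n)^2\to\kappa\in[0,\infty]$, then $\kappa_n\to\kappa$, because $L\sim\log n$ whenever $\kappa>0$.

For $q>0$ define
$$L'=L(q/p)^3,\qquad g(d,w)=aq\,d^{-1}e^{L'\Phi(d,w)},\qquad \mathsf B=\{|d-1|\le\tfrac14,\ |w|\le\tfrac14\}.$$
Laplace's method gives $\int_{\mathsf B}g\sim\pi aqe^{L'/3}/L'$. We can therefore choose $q\sim p$ such that $\int_{\mathsf B}g=1$, and then $qe^{L'/3}\asymp L$. From now on blocks are measured in units of $q$.

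Let $g_1$ be the $d$-marginal of $g\mathbf 1_{\mathsf B}$. Its mean $\mu$ tends to one, and its variance is asymptotic to $1/L$. On its support,
$$(\log g_1)''=-L'd+O(1)\le-L/2 .$$
Thus $g_1$ is log-concave, and $\sqrt L(d-\mu)$ is uniformly sub-Gaussian. So is $\sqrt L\,w$.

A centred sum of $k\sim sL$ independent lengths converges in law to the normal distribution with variance $s$. For log-concave densities with a normal limit, convergence in law implies uniform convergence and a common exponential tail bound (Cule and Samworth, 2010). Consequently, uniformly for $\ell/L$ in compact subsets of $(0,\infty)$,
$$\mathsf u(\ell):=\sum_kg_1^{*k}(\ell)=\wp_{\ell/L}(\ell/\mu)+o(1)\asymp1. \tag{10}$$

Fix $K>0$, put $\bar p=\mu q$, and let $W=[t-KL\bar p,\,t+KL\bar p]$. Let $I_-$ and $I_+$ be the adjacent intervals of length $A_0h$. Let $\sigma$ be the first zero in $I_-$, $\sigma'$ the last zero in $I_+$, and $\ell=(\sigma'-\sigma)/q$.

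Given probability measures $\pi_\pm$ on $I_\pm$, let $P^0$ be the probability measure on paths proportional to
$$\pi_-(d\sigma)\,\pi_+(d\sigma')\sum_k\prod_{j=1}^k(g\mathbf 1_{\mathsf B})(d_j,w_j),\qquad d_1+\dots+d_k=\ell .$$
Every such sequence defines a path, since each jump time lies inside its block. Let $\mathcal G$ be generated by the observations outside $W$, and put $\mathcal H_n(V)=-m\int_WV\,dN$.

**Lemma 6** *Suppose that $\alpha L\to0$. There are $\mathcal G$-measurable $\pi_\pm$, and a $\mathcal G$-measurable measure $P^1$ of mass at most $m^{-c}$, such that the pseudo-posterior law of the path on $[\sigma,\sigma']$ is within $o_P(1)$ in total variation of the normalization of $e^{\mathcal H_n}(P^0+P^1)$. Both $P^0$ and $P^1$ are supported by $\{\sup|V|\le C_0h\}$, with $C_0$ independent of $K$.*

**Proof** By Lemma 3, with high probability $\sigma$ and $\sigma'$ exist, and every point between them has a zero within $A_0h$ on each side. Since $\phi$ is monotone, $|V|\le C_0h$ on $[\sigma,\sigma']$. We restrict to this event, enlarging $C_0$ so that it contains all paths whose blocks are in $\mathsf B$.

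By (5), the law is proportional to $\pi_-(d\sigma)\pi_+(d\sigma')\mathsf M_{[\sigma,\sigma']}$, where $\pi_\pm$ involve only observations outside $W$. On the parts of $[\sigma,\sigma']$ outside $W$, the total variation of $V$ is $O(h)$. Integration by parts shows that they contribute $O_P(mh\sqrt{h/n})=O_P(\sqrt{\alpha L})=o_P(1)$ to $m\int V\,dN$, uniformly over paths.

It remains to consider the weight without the term $m\int V\,dN$. Change variables to $d_1,\dots,d_{k-1},w_1,\dots,w_k$. The expansion of $D_0$ has total error $O(m(Lh)^4)=o(1)$. On admissible sequences, the density is therefore
$$(1+o(1))\,\frac{e^{-L'\ell/2}}{q\lambda(\sigma')}\prod_{j=1}^k\{(1+O(Lh))\,g(d_j,w_j)\}.$$
The prefactor is a function of $\sigma$ times a function of $\sigma'$, and we absorb it in $\pi_\pm$. There are at most $4\ell/3=O(L)$ blocks in $\mathsf B$, so their error factors multiply to $1+o(1)$. The paths with all blocks in $\mathsf B$ thus give $P^0$, and the other paths define $P^1$.

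Outside $\mathsf B$ we have $\Phi\le\frac13-c$, and hence $g\le CLd^{-1}m^{-c}$. Admissible blocks satisfy $cm^{-2}\le d\le CL$ and $|w|\le CL$. Let $g_2$ be twice the $d$-marginal of $g$ over this range outside $\mathsf B$. Then
$$\|g_2\|_1+\sup_d\{d\,g_2(d)\}\le m^{-c}.$$
There are at most $(2\ell)^{j+1}$ ways to arrange $j$ blocks outside $\mathsf B$ among blocks inside it. We may drop the ordering constraint on the jump times. By (6), each arrangement then has weight at most $C\ell^{-1}(j+2\ell)Lm^{-cj}$. Summing over $j\ge1$ and using (10) bounds the mass of $P^1$. □

Let $n_W$ be the number of observations in $W$, and $\bar V$ the $F_0$-average of $V$ over $W$. Then
$$\mathcal H_n=-\alpha\sum_{Y_i\in W}(V(Y_i)-\bar V)-\alpha(n_W-nF_0(W))\bar V. \tag{11}$$
Given $\mathcal G$, the summands are independent and centred. The $\mathcal G$-measurable event
$$|n_W-nF_0(W)|\le C_1\sqrt{nF_0(W)} \tag{12}$$
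has probability at least $1-C_1^{-2}$. Note that $\alpha^2nF_0(W)h^2\le CK\kappa_n$. On (12), Hoeffding's lemma gives, for each path with $|V|\le C_0h$,
$$E(e^{j\mathcal H_n}\mid\mathcal G)\le\exp(C_1^2+Cj^2K\kappa_n),\qquad j\in\mathbb R, \tag{13}$$
with $C$ independent of $K$.

Apply (13) with $j=1$ to the numerator in Lemma 6. Apply Jensen's inequality and (13) with $j=-1$ to the reciprocal of the denominator. For any deterministic set $\mathsf E$ of paths, Markov's inequality yields
$$\Pi_n(\mathsf E)\le O_P(e^{CK\kappa_n})\{P^0(\mathsf E)+m^{-c}\}+o_P(1). \tag{14}$$

### 7.5 Proof of Theorem 2 for finite $\kappa$

Here $\alpha L\to0$, and by (13) we may discard $P^1$. Fix $K\ge1$, and fix any sequence of outside data satisfying (12). Along a subsequence, the laws of $(\sigma-t)/\bar p$ and $(\sigma'-t)/\bar p$ modulo one, under $\pi_-$ and $\pi_+$, converge to some $\omega_-$ and $\omega_+$.

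**The phase.** Under $P^0$, every step contains a zero. For $|u|\le K$, let $s$ be the zero on the step containing $t+uL\bar p$, and put
$$X^n_u=(s-t)/\bar p\pmod 1 .$$
Successive steps change this phase by $(d_j-\mu)/\mu$.

Given $\sigma$ and $\sigma'$, the number $k$ of jumps has probability $g_1^{*k}(\ell)/\mathsf u(\ell)$, and $\ell-k\mu$ is tight. Given also $k$, the lengths form a random walk conditioned on its sum. The first three quarters of this walk have a density, relative to the unconditioned walk, which is a ratio of convolution powers of $g_1$. By the local limit theorem preceding (10), this density converges boundedly to its Brownian counterpart. The same is true of the last three quarters.

Donsker's theorem and summation over $k$ now show that $X^n$ converges in law, for the uniform norm, to a path $X$ with law proportional to
$$\omega_-(dx)\,\omega_+(dx')\,\mathbb W^{x,x'}(dX).$$
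The same density bounds and the sub-Gaussian tails give $\max_j(|d_j-1|+|w_j|)\to0$ in probability.

Put $v_n(u)=V(t+uL\bar p)/\delta$. It follows that
$$v_n(u)=\chi(X^n_u-Lu)+o(1),$$
except where $X_u^n-Lu$ is within $o(1)$ of $\frac12$. Take finitely many independent paths from $P^0$, and use a Skorokhod representation. By splitting $[-K,K]$ into intervals of length $1/L$, we obtain almost surely, for any two of them, possibly equal,
$$v_n(0)\to\chi(X_0),\qquad\int v_n\,du\to0,\qquad\int v_nv_n'\,du\to\int R(X_u-X'_u)\,du .$$

**The noise.** Condition on these paths. The last term of (11) tends to zero, because $\bar V=o(h)$. The summands in the first term are $O(\alpha h)$. By Lindeberg's theorem, the values of $\mathcal H_n$ are asymptotically jointly normal and centred. Their covariance is
$$(1+o(1))\,\alpha^2nf_0(t)\delta^2L\bar p\int v_nv'_n\,du+o(1)\longrightarrow4\kappa\int R(X_u-X_u')\,du,$$
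since $mf_0(t)\delta^2p=4L$. This is the covariance of $2\sqrt\kappa\,\mathcal H_{[-K,K]}$.

For bounded continuous $\varphi$, consider $\int\varphi(v_n(0))e^{\mathcal H_n}dP^0$. By (13), its Monte Carlo average over $j$ independent paths approximates it in $L^2$ within $C/\sqrt j$, uniformly in $n$. The same holds for the limiting polymer. These integrals therefore converge jointly in distribution, for any finite family of functions $\varphi$ including $\varphi=1$. Taking ratios, the law of $v_n(0)$ under the normalization of $e^{\mathcal H_n}P^0$ converges in distribution to the law of $\chi(X_0)$ under the polymer with boundary laws $\omega_\pm$.

**Removing the boundary.** Let $\Psi$ be a bounded Lipschitz function of a probability measure, for the bounded Lipschitz metric. The outside data were arbitrary subject to (12). Hence Lemmas 5 and 6 give
$$\limsup_n\big|E\Psi(\text{law of }\Delta(t)\text{ under }\Pi_n)-E\Psi(Q_\kappa)\big|\le C(e^{-cK}+C_1^{-2}).$$
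Let $K$ and $C_1$ tend to infinity. □

### 7.6 Proof of Theorem 2 for $\kappa=\infty$

Fix $M$ large and $\epsilon$ small. Put $k_n=\lceil M/(\alpha L)\rceil$ and $W'=[t,t+k_n\bar p]$, and define
$$\psi(x)=\frac{2\pi\mathrm i\,e^{2\pi\mathrm i(x-t)/\bar p}}{\delta\,|W'|\,f_0(x)}\mathbf 1_{W'}(x),\qquad \mathcal A=\int\psi V\,dF_0 .$$
Then $\int\psi\,dF_0=0$, $\|\psi\|_1\le C/h$ and $\|\psi\|_2^2\le C/(h^3k_n)$. Let $\mathsf E$ be the set of paths with
$$\sup_{W'}|V|\le C_0h,\qquad|\mathcal A-e^{2\pi\mathrm iV(t)/\delta}|\le\epsilon .$$

**The event $\mathsf E$ has high probability.** For an exact sawtooth, $\mathcal A$ equals $e^{2\pi\mathrm iV(t)/\delta}$, because
$$2\pi\mathrm i\int_0^1\chi(x-u)e^{2\pi\mathrm iu}\,du=e^{2\pi\mathrm ix}.$$
Thus $\mathsf E$ holds if, along the blocks covering a neighbourhood of $W'$, all $|w_j|$ and all partial sums of $d_j-\mu$ are smaller than a constant depending on $\epsilon$.

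By passing to subsequences, we may assume that $\alpha L\ge c$ or that $\alpha L\to0$. In the first case $k_n$ is bounded, and Lemma 4 applies.

In the second case $L/k_n\sim\kappa_n/M\to\infty$. Under $P^0$, given $\sigma$ and $\sigma'$, stop the blocks at the first zero beyond $t+3k_n\bar p$. Relative to independent blocks, their density is $\mathsf u(\ell')/\mathsf u(\ell)$, where $\ell'\sim KL$ is the remaining length. By (10), this is at most a constant $C_K$. The sub-Gaussian maximal inequality gives
$$P^0(\mathsf E^c)\le C_K\big(e^{-c_\epsilon\kappa_n/M}+k_ne^{-c_\epsilon L}\big),$$
with $c_\epsilon$ independent of $K$. Since $\kappa_n=o(L)$, inequality (14) with a small fixed $K$ proves the claim.

**The variance of $\mathcal A$.** We use a discrete form of the integration by parts familiar from random field models (see Chatterjee, 2015). Replace $\psi$ and $\mathcal A$ by their real parts or by their imaginary parts. Let $\langle\cdot\rangle$, Var and Cov refer to the pseudo-posterior conditioned on $\mathsf E$, on which $|\mathcal A|\le C$.

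Take an additional independent observation $Y_{n+1}$. Let $\langle\cdot\rangle_+$ be obtained by reweighting with $e^{-\alpha V(Y_{n+1})}$. It is symmetric in the $n+1$ observations. Its normalizing constant is finite, as is seen by integrating out $y_0$ and using $f(y)\le1/y$. For $Y_{n+1}\in W'$,
$$\langle\mathcal A\rangle_+=\langle\mathcal A\rangle-\alpha\,\mathrm{Cov}(\mathcal A,V(Y_{n+1}))+O(\alpha^2h^2).$$
Multiply by $\psi(Y_{n+1})$ and take expectations:
$$E[\psi(Y_{n+1})\langle\mathcal A\rangle_+]=-\alpha\,E\,\mathrm{Var}(\mathcal A)+O(\alpha^2h).$$
By symmetry, the left side equals $(n+1)^{-1}E[\sum_i\psi(Y_i)\langle\mathcal A\rangle_+]$. By the Cauchy-Schwarz inequality, its absolute value is at most $C\|\psi\|_2/\sqrt n$. Therefore
$$E\,\mathrm{Var}(\mathcal A)\le C(\alpha Lk_n)^{-1/2}+Ch\le CM^{-1/2}+o(1).$$
The expected pseudo-posterior variance of $e^{2\pi\mathrm i\Delta(t)}$ is then at most $C(M^{-1/2}+\epsilon)+o(1)$. Let $M\to\infty$ and $\epsilon\to0$. □

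### 7.7 Proofs of the corollaries

We have $\log(\int_0^T S/\int_0^T S_0)=\delta(0)\Delta(0)$. By Theorem 1, this is positive with high probability. If $r(t)>1$, the right side of (2) is negative with high probability. This proves part 1 of Corollary 1.

By Theorem 1 and (2), the rescaled logarithmic error is $\Delta(t)-r/2+o_P(1)$. Here $r=r(t)$ for $S(t)$, and $r=0$ for $f(t)$ and $\widetilde S(t)$. An equal-tailed interval covers when zero lies between the corresponding quantiles of this error.

For finite $\kappa$, Theorem 2 applies and $Q_\kappa$ has a density. The pseudo-posterior probabilities that the error is negative, and that it is non-positive, thus converge jointly in distribution to the same variable $U_\kappa(r/2)$. For $\kappa>0$, Proposition 1 shows that the coverage tends to $c_\gamma(\kappa,r)\in(0,1)$. For $\kappa=r=0$ the limiting variable equals $\frac12$, and the coverage tends to one.

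By Proposition 1, the function $c_\gamma(\cdot,0)$ is continuous on $(0,\infty)$, with limit one at zero and limit zero at infinity. The intermediate value theorem gives $\kappa_\gamma$.

Finally let $\kappa=\infty$ and $r=0$. By Theorems 1 and 2, the pseudo-posterior of $\Delta(t)$ concentrates near one point modulo one, and essentially within $[-\frac12,\frac12]$. If that point stays away from $0$ and $\pm\frac12$, the mass lies on one side of zero and the interval does not cover. The coverage at $t$ is therefore at most $b_n(t)+o(1)$, where $b_n(t)$ is the expected pseudo-posterior probability that $V(t)/\delta(t)$ is within $\epsilon$ of $\{0,\pm\frac12\}$.

By Lemma 4, with high probability the path has a bounded number of jumps on $[t,t+h]$. Between them, $V/\delta$ decreases at a speed of order $1/h$. Hence, for each fixed $t\in(0,T)$,
$$h^{-1}\int_t^{t+h}b_n(x)\,dx\le C\epsilon+o(1),$$
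with $C$ independent of $t$. Integrating in $t$ and using dominated convergence bounds the limit superior of the integrated coverage by $C\epsilon$. Since $\epsilon$ is arbitrary, part 3 of Corollary 2 follows. □
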